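# Which Algebraic Functions Does a Transformer Compute Exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are often described as carrying out numerical algorithms. The known exact constructions, however, replace softmax by another attention rule, and the constructions that keep softmax are approximate. We determine which algebraic functions are computed with zero error by a transformer with softmax attention, ReLU feed-forward layers and layer normalization with a positive stabilizer. For tokens of unit norm, an algebraic function is computable if and only if all its conjugates are real analytic on the whole input space and its Galois group is a 2-group. The group determines the required number of normalization layers up to an additive constant. In particular, three fixed single-head blocks generate all polynomials of any given degree, and four blocks perform in-context ridge regression exactly. Softmax contributes nothing to these computations: whenever the output is algebraic, all attention weights can be replaced by constants. It follows that multiplying two input coordinates takes exactly two normalization layers, and that it is impossible at every depth if the tokens range over an open subset of Euclidean space.

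## 1 Introduction

The transformer [14] is the basic architecture of current sequence models. A common explanation of its ability to learn in context is that its layers execute an algorithm, such as gradient descent or ridge regression [1, 4, 15]. These algorithms consist of sums, products, quotients and square roots. It is therefore natural to ask which such computations the architecture can perform exactly.

We first recall what is known. Fang, Ouyang, Zhou and Cheng [5] generate every polynomial of degree $q$ with $q$ fixed blocks, after replacing softmax by a rule that retains the largest score. Lai, Lim and Liu [8] replace softmax by ReLU and omit layer normalization, which does not fit their framework. The resulting functions are piecewise polynomials, although not every continuous piecewise polynomial arises [9]. Exact gradient steps are available with linear attention [15]. With softmax, multiplication and division have been obtained approximately, by scaling the weights so that a nonlinearity approaches a limiting form [1, 6]. In the opposite direction, Liu et al. [10] show that a single softmax attention layer cannot multiply exactly.

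These results leave open what a deep transformer with its usual components computes exactly, even for the product of two numbers. In this paper we answer the question for all algebraic functions of unit-norm tokens. The source of exact arithmetic turns out to be layer normalization. It divides by the square root of a positive constant plus a sum of squares, and on a sphere this expression can be a perfect square. One normalization then gives reciprocals, and a second gives polynomials. Our contributions are the following.

- We characterize the exactly computable algebraic functions by two conditions on their minimal polynomials. If either fails, every transformer is wrong almost everywhere.
- We determine the necessary number of normalization layers up to an additive constant. This gives a depth hierarchy that holds for any width and any number of heads or tokens.
- We generate all polynomials of degree $q$ with three fixed blocks, and the ridge regression predictor with four blocks. For the latter we also give a deeper construction of polynomial size.
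- We prove that exact multiplication is impossible at every depth if there are fewer than two normalization layers, or if the token norms are unconstrained.

## 2 Transformer Structures

Our constructions use the original encoder architecture, and our lower bounds hold for a larger class. All arithmetic is over $\mathbb R$.

### 2.1 Data Pre-processing

Fix $n\ge1$ and $d\ge2$. The input is a point $x=(x_1,\dots,x_n)$ of the compact connected analytic manifold
$$M=(S^{d-1})^n\subset\mathbb R^{nd}.$$
A data vector $a$ in the unit ball of $\mathbb R^{d-1}$ is brought to this form by appending the coordinate $\sqrt{1-\|a\|^2}$.

The model has $T\ge n$ tokens in $\mathbb R^m$. They are initialized as $z_j=Ex_j+p_j$ for $j\le n$ and $z_j=p_j$ for $j>n$, where $E$ is a matrix and the $p_j$ are positional vectors.

### 2.2 Standard Encoder Blocks

Let $\sigma$ be the ReLU function. One block performs the two updates
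$$z_i\leftarrow \mathrm{LN}\Big(z_i+\sum_{j=1}^T\alpha_{ij}W^Vz_j\Big),\qquad z_i\leftarrow \mathrm{LN}\big(z_i+W_2\sigma(W_1z_i+b_1)+b_2\big),$$
where $(\alpha_{ij})_j$ is the softmax of $(\langle W^Qz_i,W^Kz_j\rangle)_j$. Layer normalization [3] is given by
$$\mathrm{LN}(z)=\gamma\odot\frac{z-\bar z\mathbf 1}{\sqrt{\varepsilon+\|z-\bar z\mathbf 1\|^2/m}}+\beta .$$
Here $\bar z$ is the mean of the coordinates, each layer has its own $\gamma,\beta\in\mathbb R^m$, and $\varepsilon>0$ is any prescribed constant. A *standard transformer* is a composition of such blocks followed by an affine readout of the final tokens.

### 2.3 General Transformers

A *general transformer* starts from the coordinates of $x$ and computes new quantities by finitely many operations of four kinds:

1. an affine function of earlier quantities;
2. the ReLU of an earlier quantity;
3. a sum $\sum_j\mathrm{softmax}(s)_j\,v_j$, where the $v_j$ are earlier quantities and the scores $s_j$ are polynomials in earlier quantities;
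4. a *normalization layer*, which applies maps $v\mapsto v/\sqrt{c+\|v\|^2}$, with constants $c>0$, to any number of vectors of earlier quantities in parallel.

The output is the last quantity. This class contains the standard transformers. It also allows multiple heads, masks, rotary embeddings, pre-normalization and RMS normalization. The activations sigmoid, tanh, SiLU and the tanh form of GELU are instances of the third operation.

## 3 Main Results

We begin with three lemmas, and then state the results on polynomials and on general algebraic functions.

Intermediate values will be kept in unit vectors. The *registers of level* $0$ are the maps $(1,x_j)/\sqrt2$. Let $\mathcal N_k$ be the linear span of the coordinates of all registers of level $k$, where a *register of level* $k\ge1$ is a map on $M$ of the form
$$u=\frac{(1,v)}{\sqrt{1+\|v\|^2}},\qquad\text{with all coordinates of } v \text{ in }\mathcal N_{k-1}.\tag{1}$$
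Equivalently, $u$ is a unit vector whose first coordinate $u_0$ is positive and whose ratios $u_i/u_0$ lie in $\mathcal N_{k-1}$. The space $\mathcal N_0$ consists of the affine functions.

A *program of depth* $k$ is a sequence of finite lists of registers $L_0,\dots,L_k$. The list $L_0$ consists of the registers of level $0$. For each register in $L_j$ with $j\ge1$, the vector $v$ in (1) is an affine function of the coordinates in $L_{j-1}$. By induction, any finitely many elements of $\mathcal N_k$ lie in the span of the last list of some program of depth $k$.

**Lemma 3.1.** *Consider a program of depth $k$ whose lists contain at most $T$ registers, each of dimension at most $r$. There are $k+1$ standard blocks, with $T$ tokens, $m=4Tr$ and feed-forward width $O(Tr)$, from which every affine function of the coordinates in $L_k$ can be read out exactly on $M$. All but $k$ of their normalization layers act as fixed linear maps.*

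The next lemma produces all powers of a linear form in two levels.

**Lemma 3.2.** *Let $u:M\to S^{D-1}$ have coordinates in $\mathcal N_k$, let $\xi\in S^{D-1}$, and put $t=\xi\cdot u$. For every $q\ge1$ there is a register of level $k+2$ and dimension $D+q+3$ that has $c,ct,\dots,ct^q$ among its coordinates, for some $c>0$. It is obtained from $u$ through $q$ registers of level $k+1$ and dimension $D+2$.*

Let $\Omega$ be $M$ or $\mathbb R^{nd}$, and let $U\subset\Omega$ be nonempty, open and connected. We call a real analytic function $f$ on $U$ *algebraic* if $\sum_ja_j(x)f(x)^j=0$ for some polynomials $a_j$ that do not all vanish identically on $\Omega$.

**Lemma 3.3.** *Suppose that a general transformer agrees with an algebraic function $f$ on a subset of $U$ of positive measure. Then each ReLU can be replaced by the identity or by zero, and each vector of softmax weights by a constant vector, so that the resulting network equals $f$ on $U$.*

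**Remark.** The lemma rules out every scheme in which the exponentials of different heads or layers cancel and leave a useful algebraic term.

For an algebraic function $f$ on $U\subset M$, let $\nu(f)$ be the least number of normalization layers in a general transformer that agrees with $f$ on a set of positive measure. We put $\nu(f)=\infty$ if there is no such transformer.

**Theorem 3.4.** *Let $q\ge1$ and $n_q=\binom{nd-1+q}{q}$.*

1. *There are three fixed standard blocks, with $T=qn_q$ tokens and $m=4T(nd+q+3)$, from which every polynomial of degree at most $q$ can be read out exactly on $M$. Only $qn_q+1$ coefficients of the readout depend on the polynomial.*
2. *If $f$ is a product of two input coordinates, then $\nu(f)=2$.*
3. *On $\mathbb R^{nd}$, no general transformer agrees with a polynomial of degree at least two on a set of positive Lebesgue measure.*

**Remark.** Part 3 shows that some constraint on the tokens, such as the one in Section 2.1, is necessary for part 1.

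We need some terminology for the general case. Let $\mathcal O$ be the ring of real analytic functions on $M$. It is an integral domain, and its fraction field contains the field $\mathbb F$ of rational functions on $M$.

An algebraic function $f$ on $U\subset M$ has a minimal polynomial over $\mathbb F$. We call $f$ *totally real* if this polynomial factors as $\prod_i(Y-f_i)$ with all $f_i\in\mathcal O$. The $f_i$ are the *conjugates* of $f$. One of them extends $f$, and we identify $f$ with it. Let $G_f$ be the Galois group of $\mathbb F(f_1,f_2,\dots)$ over $\mathbb F$.

For a finite group $G$, let $\Phi(G)$ be the subgroup generated by the squares. Let $\ell(G)$ be the least $k\ge0$ for which the iterate $\Phi^k(G)$ is trivial. The quotient $G/\Phi(G)$ has exponent at most two, and a nontrivial 2-group has a subgroup of index two. Hence $\ell(G)$ is finite exactly when $G$ is a 2-group.

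**Theorem 3.5.** *For an algebraic function $f$ on $U\subset M$, the following are equivalent.*

- *(a) Some general transformer agrees with $f$ on a set of positive measure.*
- *(b) Some standard transformer equals $f$ on all of $U$.*
- *(c) The function $f$ is totally real and $G_f$ is a 2-group.*

*When these conditions hold, $\nu(f)+1$ standard blocks suffice, and*
$$\ell(G_f)\ \le\ \nu(f)\ \le\ \max\{\ell(G_f),1\}+2 .$$

**Remark.** The proof shows that (a) implies (c), and that $\nu(f)\ge\ell(G_f)$, even if multiplication is added to the operations of Section 2.3. Gated feed-forward layers such as SwiGLU therefore do not enlarge the class of computable algebraic functions on $M$.

Theorem 3.5 does not bound the width. For functions given by small circuits, the first two lemmas give a construction of polynomial size.

**Corollary 3.6.** *Let $f$ be computed by a circuit with $s$ wires and depth $\Delta\ge1$. Suppose that its gates are affine combinations, products of two values, and maps $v\mapsto(c+\|v\|^2)^{-1/2}$ with constants $c>0$. Then a standard transformer with $O(\Delta)$ blocks, and with width and number of tokens polynomial in $s,n,d$, equals $f$ on $M$.*

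## 4 Comparison and Discussion

The closest earlier construction is that of Fang et al. [5]. It writes a polynomial as a combination of powers of linear forms, using a lemma of Zhou [16], and assigns a token to each form. Fixed blocks then compute one further power per block, and a linear readout selects the polynomial. Part 1 of Theorem 3.4 uses their scheme of fixed blocks, stored powers and a free readout.

There are three differences. First, their products come from a modified attention rule, whereas our blocks are unmodified. In exchange, we need unit-norm tokens and a larger width. Second, our depth does not depend on the degree. This is impossible in the models of [5, 8], where a block at most triples the degree of a polynomial piece. Third, we prove a converse, so that the class of computable algebraic functions is identified completely.

The lower bound of [10] concerns one attention layer. Theorem 3.4 allows any number of attention and feed-forward layers, and it shows that the obstruction disappears precisely at the second normalization. Normalization has been used for approximate division in [1], and its nonlinearity has been studied for classification in [11].

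Two classical ideas should also be credited. Obtaining products from reciprocals is the principle of Hua's identity. Condition (c) is an analogue for functions of Hilbert's criterion for constructions with a ruler and a transferer of segments [7]. In our setting no radicand or denominator may vanish anywhere on $M$, which requires an additional argument.

## 5 Examples: Regression, Roots and Eigenvalues

We now apply the results to specific targets.

**Ridge regression.** Let $d=p+2$, and let token $i$ contain a feature vector $a_i\in\mathbb R^p$, a label $y_i$ and the coordinate that completes its norm. Let $A$ have rows $a_1,\dots,a_{n-1}$, let $y=(y_1,\dots,y_{n-1})$, and fix $\lambda>0$. The prediction
$$f=a_n^\top(A^\top A+\lambda I)^{-1}A^\top y$$
is rational and analytic on $M$. Thus $G_f$ is trivial, and four standard blocks compute $f$ exactly.

For a construction of polynomial size, apply Gram–Schmidt to obtain
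$$\begin{pmatrix}A\\ \sqrt\lambda\, I\end{pmatrix}=\begin{pmatrix}Q_1\\ Q_2\end{pmatrix}R .$$
The $j$-th vector to be normalized has the constant entry $\sqrt\lambda$ in row $n-1+j$, so its inverse norm is a gate allowed in Corollary 3.6. Since $R^{-1}=Q_2/\sqrt\lambda$, we have $f=a_n^\top Q_2Q_1^\top y/\sqrt\lambda$. Hence $O(d)$ blocks of size polynomial in $n,d$ suffice.

**Roots.** Let $t=x_{11}$. We use the following observation: an analytic function on $M$ that depends only on $t$ and belongs to $\mathbb F$ is a rational function of $t$. To see this, write it with a positive denominator (Lemma 6.1 below). Restrict it to a circle on which $x_1=(t,s,0,\dots,0)$ and the other tokens are fixed, and average over $s\mapsto-s$.

The function $\sqrt{2+t}$ satisfies (c), but $(2+t)^{1/4}$ does not. If the latter were totally real, its conjugates would be among $\pm(2+t)^{1/4}$, and its square would lie in $\mathbb F$.

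The three roots of $8Y^3-6Y=t$ are analytic on $M$, and none is rational in $t$. They are therefore totally real, with a Galois group of order divisible by three. No transformer computes any of them on a set of positive measure.

**Eigenvalues.** Let $d=2$ and $n\ge3$, and regard the tokens as complex numbers. The largest eigenvalue of $\sum_jx_jx_j^\top$ is $(n+|S|)/2$, where $S=\sum_jx_j^2$. When the $x_j^2$ are the $n$ distinct $n$-th roots of unity, $S$ vanishes and has differential of rank two. Thus $|S|^2$ has no analytic square root near this point. The eigenvalue is not totally real on any open set, so every transformer misses it almost everywhere.

**A depth hierarchy.** Put $\theta=\operatorname{arccot}t\in(0,\pi)$ and $f_k=\cot(\theta/2^k)$ for $k\ge1$. By the multiple-angle formula, $f_k$ is algebraic, and its conjugates are among the analytic functions
$$\cot\big((\theta+j\pi)/2^k\big),\qquad 0\le j<2^k.$$
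These are images of $f_k$ under a cyclic group of real Möbius maps, so $G_{f_k}$ embeds in $\mathbb Z/2^k\mathbb Z$. A proper subgroup contains only even $j$, and so fixes $f_1=t+\sqrt{1+t^2}$. Since $f_1\notin\mathbb F$, the Galois group is the whole cyclic group. Therefore
$$k\le\nu(f_k)\le k+2 .$$
The function $f_k$ is computed by $k+3$ standard blocks, and it requires at least $k/2$ blocks at any width.

## 6 Proof of Main Results

We use four published results.

- **Powers of linear forms** ([16]; see also [5]). There are $\binom{D-1+q}{q}$ unit vectors $\xi_i\in\mathbb R^D$ such that $1$ and the functions $(\xi_i\cdot u)^s$, $1\le s\le q$, span the polynomials of degree at most $q$ on $\mathbb R^D$.
- **Markov–Lukács theorem** [13, Theorem 1.21.1]. A polynomial of degree $2q$ that is nonnegative on $[-1,1]$ equals $A(t)^2+(1-t^2)B(t)^2$ for real polynomials with $\deg A\le q$ and $\deg B\le q-1$.
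- **Schmüdgen's theorem** [12]. A polynomial that is strictly positive on a compact real algebraic set agrees on that set with a sum of squares of polynomials.
- **Ax's theorem** [2]. If analytic germs $\varphi_1,\dots,\varphi_r$ in variables $y$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\varphi_1,\dots,\varphi_r,e^{\varphi_1},\dots,e^{\varphi_r})\ge r+\operatorname{rank}(\partial\varphi_i/\partial y_j).$$

We also record one closure property:
$$h,v_1,\dots,v_r\in\mathcal N_k,\quad c>0\quad\Longrightarrow\quad \frac{h}{\sqrt{c+\|v\|^2}}\in\mathcal N_{k+1}.\tag{2}$$
By linearity we may assume that $h$ is a coordinate of a register $u$ of level $k$. Then
$$\frac{(\sqrt{c/2},\ \sqrt{c/2}\,u,\ v)}{\sqrt{c+\|v\|^2}}$$
is a register of level $k+1$, which proves (2). In particular $\mathcal N_k\subset\mathcal N_{k+1}$.

**Proof of Lemma 3.1.** Pad all registers with zeros to dimension $r$, and pad the lists with constant registers to length $T$. For $L_0$ we do this by setting $x_j=e_1$ for $j>n$.

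Every token will have the form $z=(y,-y)$ with $y\in\mathbb R^{2Tr}$. This form is preserved when each sublayer writes an update together with its negative. The mean $\bar z$ is then zero. With $\beta=0$, layer normalization acts as
$$y\mapsto\Gamma\odot\frac{y}{\sqrt{\kappa+\|y\|^2}},\qquad\kappa=m\varepsilon/2,$$
and the gain vector $\Gamma$ can be chosen freely.

Write $y=(P_1,\dots,P_T,S)$, with $P_l\in\mathbb R^r$ and $S\in\mathbb R^{Tr}$. We say that the tokens *hold* a list $(u_1,\dots,u_T)$ if token $j$ has $P_j=u_j$ and all its other coordinates are zero. We construct a block that passes from one list of the program to the next.

*Attention.* Set $W^Q=W^K=0$, so that all attention weights equal $1/T$. Let $W^V$ copy $T\cdot(P_1,\dots,P_T)$ into $S$. After the residual addition, every token has $S=(u_1,\dots,u_T)$ and $\|y\|^2=1+T$. With $\Gamma=\sqrt{\kappa+1+T}\,\mathbf 1$, the first normalization is the identity.

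*Feed-forward layer.* Let $\pi_l$ be the first coordinate of $P_l$. By compactness there is $\eta>0$ such that token $j$ has $\pi_j\ge\eta$, while $\pi_l=0$ for $l\ne j$. Let $w$ be an affine function of $S$, and choose $C>0$ with $|w|\le C$ on all values of $S$ that occur. At token $j$,
$$\sigma\Big(w+\frac{2C}{\eta}\pi_l-C\Big)-\sigma\Big(\frac{2C}{\eta}\pi_l-C\Big)=\begin{cases}w,&l=j,\\0,&l\ne j.\end{cases}\tag{3}$$
Indeed, both arguments are nonnegative in the first case and nonpositive in the second.

Let the next registers be given by (1) with affine maps $v_l(S)$, and put $b=\sqrt{1+\kappa}$. For each $l$, apply (3) to every coordinate of $(1,bv_l(S))$ and write the result in $P_l$. Also add $\sigma(-y)-\sigma(y)=-y$, which cancels the residual term. This uses $O(Tr)$ hidden units. Token $j$ now has $P_j=(1,bv_j)$ and zeros elsewhere.

*Normalization.* We have $\kappa+\|y\|^2=b^2(1+\|v_j\|^2)$. Choose $\Gamma=b$ on the first coordinate of each $P_l$ and $\Gamma=1$ elsewhere. The result is $P_j=(1,v_j)/\sqrt{1+\|v_j\|^2}$, so the tokens hold the next list.

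One more block is needed at the start. Choose $E$ and the $p_j$ so that token $j$ has $P_j=e_1$, $S=(x_j,0)$ and zeros elsewhere. Take $W^V=0$. Since $\|y\|^2=2$, the first normalization can again be the identity. The same feed-forward construction with $v_j=x_j$ then makes the tokens hold $L_0$. The second normalization of this block also acts on vectors of constant norm, so it is linear.

After $k+1$ blocks the tokens hold $L_k$, and the lemma follows. ∎

**Proof of Lemma 3.2.** Since $u$ and $\xi$ are unit vectors, we have $|t|\le1$, $\|u+\xi\|^2=2(1+t)$ and $\|u-t\xi\|^2=1-t^2$. For $a>1$,
$$(a+t)^2=(a-1)^2+(a-1)\|u+\xi\|^2+(1+t)^2 .$$
Hence
$$\frac{\big(a-1,\ \sqrt{a-1}\,(u+\xi),\ 1+t\big)}{a+t}$$
is a register of level $k+1$. Its coordinates span all functions $h(u)/(a+t)$ with $h$ affine.

Take these registers for $a=2,\dots,q+1$. Let $V$ be the span of their coordinates, and put $P(t)=\prod_{a=2}^{q+1}(a+t)>0$. By partial fractions, $V$ contains $h(u)B(t)/P(t)$ whenever $h$ is affine and $\deg B\le q-1$. Taking $h=1$ and $h=t$ shows that $V$ also contains $A(t)/P(t)$ whenever $\deg A\le q$.

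For small $c>0$, the polynomial
$$1-c^2\Big(P(t)^2+\sum_{s=0}^qt^{2s}\Big)$$
has degree $2q$ and is positive on $[-1,1]$. Write it as $A^2+(1-t^2)B^2$ by the Markov–Lukács theorem. Then
$$\big(cP(t),\ c,\ ct,\ \dots,\ ct^q,\ A(t),\ B(t)(u-t\xi)\big)$$
is a unit vector of dimension $D+q+3$. Its first coordinate is positive, and the ratios of the other coordinates to it lie in $V$. It is the required register. ∎

**Proof of Lemma 3.3.** There are finitely many ways to replace each ReLU by the identity or by zero. Each gives a network all of whose quantities are analytic on $\Omega$. At each input, one of these networks agrees with the original. Hence one of them agrees with $f$ on a set of positive measure, and by analyticity on all of $U$. We work with this network.

Fix $x^*\in U$ and let $\mu=\dim\Omega$. Choose $\mu$ of the ambient coordinates as local coordinates $y$ near $x^*$, and let $y^*$ correspond to $x^*$. The remaining coordinates and $f$ are algebraic over $\mathbb R(y)$.

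Among all the scores in the network, choose a maximal family $g_1,\dots,g_r$ that is linearly independent over $\mathbb Q$ modulo constants. Every score $s$ then has the form
$$s=c_s+\sum_{i=1}^r\rho_{s,i}\,g_i,\qquad c_s\in\mathbb R,\quad\rho_{s,i}\in\mathbb Q .\tag{4}$$
Thus $e^s$ is algebraic over $\mathbb R(e^{g_1},\dots,e^{g_r})$. Apart from these exponentials, the network uses only rational operations and square roots. All its quantities, and also the $g_i$, are therefore algebraic over $\mathbb R(y,e^{g_1},\dots,e^{g_r})$.

We claim that $y_1,\dots,y_\mu,e^{g_1},\dots,e^{g_r}$ are algebraically independent. Choose nonzero reals $\lambda_1,\dots,\lambda_\mu$ such that
$$g_1,\dots,g_r,\lambda_1y_1,\dots,\lambda_\mu y_\mu$$
remain linearly independent over $\mathbb Q$ modulo constants. This is possible because each successive choice excludes only countably many values. The Jacobian of this family has rank $\mu$. By Ax's theorem, the family and its exponentials generate a field of transcendence degree at least $r+2\mu$. That field is algebraic over the field generated by the $r+2\mu$ functions $y_j$, $e^{g_i}$ and $e^{\lambda_jy_j}$. These functions must be algebraically independent, which proves the claim.

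Now introduce independent positive variables $w_1,\dots,w_r$. Following (4), replace each $e^s$ in the network by $e^{c_s}\prod_iw_i^{\rho_{s,i}}$. Near $(y^*,w^*)$, where $w^*=e^{g(y^*)}$, the output becomes an analytic function $\Psi(y,w)$ that is algebraic over $\mathbb R(y,w)$. By construction,
$$\Psi(y,e^{g(y)})=f(y).$$

Suppose that the germ $\Psi-f$ is not zero. It then satisfies an equation $\sum_ja_j(y,w)(\Psi-f)^j=0$ with polynomial coefficients and $a_0\ne0$. Substituting $w=e^{g(y)}$ gives $a_0(y,e^{g(y)})=0$, which contradicts the claim.

Hence $\Psi(y,w^*)=f(y)$ near $y^*$. Setting $w=w^*$ replaces every softmax vector by its value at $x^*$. The resulting network is analytic on $\Omega$, so it equals $f$ on $U$. ∎

Consider the network given by Lemma 3.3 when $\Omega=M$. It has only affine maps and normalization layers. By (2), all its quantities after $k$ such layers lie in $\mathcal N_k$. Together with Lemma 3.1, this gives
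$$\nu(f)=\min\{k:\ f\text{ is the restriction of an element of }\mathcal N_k\}\tag{5}$$
for every algebraic function $f$ on $U\subset M$.

**Proof of Theorem 3.4.** For part 1, take $u=x/\sqrt n$ and $D=nd$. Apply Lemma 3.2 to each of the $n_q$ directions $\xi_i$ whose powers span the polynomials. This gives a program of depth two, with $qn_q$ registers in $L_1$ and $n_q$ registers in $L_2$. Their dimensions are at most $nd+q+3$. The last list contains a nonzero multiple of every $(\xi_i\cdot u)^s$ with $s\le q$, and the program does not depend on the target polynomial. Lemma 3.1 now gives part 1. In particular, every polynomial lies in $\mathcal N_2$.

For part 2, by (5) it remains to show that $f\notin\mathcal N_1$. Otherwise $f=\sum_jh_j/\sqrt{g_j}$ on $M$, where the $h_j$ are affine and the $g_j$ are polynomials with $g_j\ge1$.

Move the one or two tokens involved in $f$ along great circles at unit speed, keeping the other tokens fixed. The circles can be chosen so that $f$ becomes $\cos^2\theta$ or $\cos\theta\sin\theta$. In the variable $\zeta=e^{i\theta}$, the functions $f,h_j,g_j$ are Laurent polynomials. As $\zeta\to\infty$, $|f|$ has order $|\zeta|^2$ and $h_j=O(|\zeta|)$. The constant coefficient of $g_j$ is its mean on the circle, which is positive. Thus $|g_j|$ stays bounded away from zero as $\zeta\to\infty$.

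Continue the identity analytically along a path to infinity that avoids the origin and the zeros of the $g_j$. Its right side is $O(|\zeta|)$, a contradiction.

For part 3, apply Lemma 3.3 with $U=\Omega=\mathbb R^{nd}$. The outputs of a normalization layer are bounded. Every quantity of the resulting network is therefore the sum of an affine function and a bounded function on $\mathbb R^{nd}$. A polynomial of degree at least two is not of this form. ∎

For Theorem 3.5, let $\mathcal R_k\subset\mathcal O$ be the set of totally real algebraic functions $f$ with $\ell(G_f)\le k$. Thus $\mathcal R_0=\mathbb F\cap\mathcal O$. We need two lemmas about these sets.

**Lemma 6.1.**

1. *Every element of $\mathcal R_0$ is a quotient of polynomials whose denominator is positive on $M$.*
2. *Each $\mathcal R_k$ is an $\mathbb R$-algebra. If $v_1,\dots,v_r\in\mathcal R_k$ and $c>0$, then $(c+\|v\|^2)^{-1/2}\in\mathcal R_{k+1}$.*
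3. *If all conjugates of $g\in\mathcal R_k$ are positive on $M$, then $g=c+\sum_iv_i^2$ for some $c>0$ and $v_i\in\mathcal R_k$.*

*Proof.* For part 1, let $f=a/b$ be analytic, with $a,b$ polynomial functions, and let $x\in M$. Let $A_x$ be the ring of polynomial functions on $M$ localized at $x$. Since $M$ is nonsingular, the completion $\widehat A_x$ is the ring of formal power series in local coordinates.

The Taylor series of $f$ shows that $a\in b\widehat A_x$. The completion of a Noetherian local ring is faithfully flat, so $b\widehat A_x\cap A_x=bA_x$. Hence $b_xf=a_x$ for some polynomials with $b_x(x)\ne0$. By compactness, finitely many of the $b_x$ have no common zero. Summing over them gives $f=\sum a_xb_x/\sum b_x^2$.

For part 2, let $K$ be the field generated over $\mathbb F$ by all conjugates of $v_1,\dots,v_r$. Its Galois group $G$ embeds in $\prod_iG_{v_i}$, so $\Phi^k(G)$ is trivial. Any polynomial in the $v_i$ has analytic conjugates, and its Galois group is a quotient of $G$. Thus $\mathcal R_k$ is an algebra.

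Put $g=c+\|v\|^2$. For $\tau\in G$, the function $\tau g=c+\sum_i(\tau v_i)^2$ is analytic and positive, so $(\tau g)^{-1/2}\in\mathcal O$. The field $K'=K(\sqrt{\tau g}:\tau\in G)$ is Galois over $\mathbb F$. Call its group $G'$. Then $\Phi^k(G')$ lies in $\operatorname{Gal}(K'/K)$, which has exponent at most two. Therefore $\Phi^{k+1}(G')$ is trivial. The conjugates of $g^{-1/2}$ are among the functions $\pm(\tau g)^{-1/2}$, so $g^{-1/2}\in\mathcal R_{k+1}$.

For part 3, let $g_j$ be the conjugates of $g$. The coefficients of $\prod_j(Y-g_j)$ lie in $\mathcal R_0$, so by part 1 they have a common positive denominator. It follows that
$$Z=\Big\{(x,y)\in M\times\mathbb R:\ \prod_j\big(y-g_j(x)\big)=0\Big\}$$
is a real algebraic set. It is the union of the graphs of the $g_j$, so it is compact, and $y>c$ on $Z$ for some $c>0$. By Schmüdgen's theorem, $y-c=\sum_is_i(x,y)^2$ on $Z$ for some polynomials $s_i$. Substitute $y=g(x)$. The functions $v_i=s_i(x,g)$ lie in $\mathcal R_k$ by part 2. ∎

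Galois theory expresses an element of $\mathcal R_k$ through square roots, but the radicands and denominators that it provides may vanish on $M$. The next lemma avoids such zeros.

**Lemma 6.2.** *Let $k\ge1$. Every $f\in\mathcal R_k$ is a finite sum of functions $h/\sqrt g$, where $h,g\in\mathcal R_{k-1}$ and all conjugates of $g$ are positive on $M$.*

*Proof.* Let $K$ be the field generated over $\mathbb F$ by the conjugates of $f$, and write $G=G_f$. Define
$$\mathcal A=\{a\in K:\ \tau a\in\mathcal O\text{ for all }\tau\in G\}.$$
This algebra is stable under $G$, and it contains the polynomials and the conjugates of $f$. Each $a\in\mathcal A$ defines a continuous function $\hat a(\tau,x)=(\tau a)(x)$ on the compact space $G\times M$.

We first show that these functions separate points. Points with different $x$ are separated by polynomials. For points with the same $x$, we use the rotation vector fields
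$$x_{ja}\,\partial/\partial x_{jb}-x_{jb}\,\partial/\partial x_{ja},$$
which span every tangent space of $M$. Each is a derivation of $\mathbb F$. A derivation extends uniquely to a finite extension in characteristic zero. Hence these vector fields preserve $K$ and commute with $G$, and so they preserve $\mathcal A$.

If $\tau\ne\tau'$, some conjugate $f'$ of $f$ satisfies $\tau f'\ne\tau'f'$. The difference is a nonzero analytic function on the connected manifold $M$. Some iterated derivative of it along the rotation fields, possibly of order zero, is therefore nonzero at $x$. The same derivative of $f'$ lies in $\mathcal A$ and separates $(\tau,x)$ from $(\tau',x)$. By the Stone–Weierstrass theorem, the functions $\hat a$ are dense in $C(G\times M)$.

Let $H=\Phi^{k-1}(G)$. It is a normal subgroup of exponent at most two, so it is abelian and its characters take values in $\{\pm1\}$. Also $\ell(G/H)\le k-1$, so every element of $\mathcal A$ fixed by $H$ belongs to $\mathcal R_{k-1}$. For a character $\chi$ of $H$ and $a\in\mathcal A$, put
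$$a_\chi=\frac1{|H|}\sum_{\rho\in H}\chi(\rho)\,\rho a .$$
Then $\rho a_\chi=\chi(\rho)a_\chi$ for $\rho\in H$, and $f=\sum_\chi f_\chi$. It suffices to treat one $f_\chi$.

Choose $s:G\to\{\pm1\}$ with $s(\tau\rho)=s(\tau)\chi(\rho)$ for all $\tau\in G$ and $\rho\in H$, by setting $s=1$ on a system of coset representatives. By density there is $a\in\mathcal A$ with $|\hat a(\tau,x)-s(\tau)|<1/2$ everywhere. Averaging gives
$$\big|(\tau a_\chi)(x)-s(\tau)\big|\le\frac1{|H|}\sum_{\rho\in H}\big|\hat a(\tau\rho,x)-s(\tau\rho)\big|<\frac12 .$$
Thus no conjugate of $a_\chi$ vanishes on $M$.

The functions $g=a_\chi^2$ and $h=f_\chi a_\chi$ are fixed by $H$, so they lie in $\mathcal R_{k-1}$. All conjugates of $g$ are positive. Since $M$ is connected, $a_\chi$ has constant sign, and $f_\chi=\pm h/\sqrt g$. ∎

**Proof of Theorem 3.5.** We prove the inclusions
$$\mathcal N_k\subset\mathcal R_k\quad(k\ge0),\qquad\qquad\mathcal R_k\subset\mathcal N_{k+2}\quad(k\ge1).\tag{6}$$
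The first follows by induction from (1) and part 2 of Lemma 6.1.

For the second, it suffices to treat one term $h/\sqrt g$ from Lemma 6.2. Suppose first that $k=1$. By part 1 of Lemma 6.1, we have $h=a/b$ and $g=a'/b'$, where $a,b,a',b'$ are polynomials and $b,a',b'$ are positive on $M$. Then
$$\frac h{\sqrt g}=\frac{ab'}{\sqrt{b^2a'b'}} .$$
Subtract a small constant $c>0$ from the radicand and apply Schmüdgen's theorem on $M$. The radicand becomes $c$ plus a sum of squares of polynomials. All polynomials lie in $\mathcal N_2$, so (2) gives $h/\sqrt g\in\mathcal N_3$.

Now let $k\ge2$. By part 3 of Lemma 6.1, we have $g=c+\sum_iv_i^2$ with $c>0$ and $v_i\in\mathcal R_{k-1}$. By induction, $h$ and the $v_i$ lie in $\mathcal N_{k+1}$. Then (2) gives $h/\sqrt g\in\mathcal N_{k+2}$, which proves (6).

Condition (c) says that $f$ belongs to some $\mathcal R_k$. By (5) and (6), this is equivalent to (a). The same two formulas, with $\mathcal R_0\subset\mathcal R_1$, give the bounds on $\nu(f)$. If (a) holds, then (5) and Lemma 3.1 give a standard transformer with $\nu(f)+1$ blocks that equals $f$ on $U$. Finally, (b) implies (a) because standard transformers are general transformers.

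For the remark after the theorem, note that the proof of Lemma 3.3 is unchanged if products are allowed. By part 2 of Lemma 6.1, the quantities of the resulting network after $k$ normalization layers still lie in $\mathcal R_k$. ∎

**Proof of Corollary 3.6.** Any register $u$ can be carried to the next list as $(1,u)/\sqrt2$. A register with constant first coordinate can be carried unchanged. We call a function *stored* if it lies in the span of one such register of dimension at most $d+1$. The input coordinates are stored in $L_0$.

Suppose that a function $\varphi$ lies in the span of some current registers of total dimension $\rho$. Concatenate and rescale them to a unit vector $u$. Then $\varphi=Ct$ for a constant $C$, where $t=\xi\cdot u$ and $\xi$ is a unit vector.

Lemma 3.2 with $q=2$ gives, two levels later, one register whose span contains $1,t,t^2$. One further level gives, by (2),
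$$\sqrt{4-t^2}=\frac{4-t^2}{\sqrt{3+\|u-t\xi\|^2}} .$$
At the next level we form the register $(1,t,\sqrt{4-t^2})/\sqrt5$, which stores $\varphi$. Thus squaring and storing each take $O(1)$ levels and registers of total dimension $O(\rho)$.

We evaluate the circuit layer by layer and store the value of every gate. An affine gate needs only the storing step. A product is obtained from $\varphi\psi=\frac14\big((\varphi+\psi)^2-(\varphi-\psi)^2\big)$. The value $(c+\|v\|^2)^{-1/2}$ is a multiple of the first coordinate of one register.

Each gate takes $O(1)$ levels and total dimension $O(d)$ times its fan-in. The program therefore has depth $O(\Delta)$, and each list has total dimension $O(d(s+n))$. Lemma 3.1 completes the proof. ∎

## 7 Conclusion

We have characterized the algebraic functions of unit-norm tokens that a softmax transformer computes exactly. They are the totally real functions whose Galois group is a 2-group, and the group determines the number of normalization layers up to an additive constant. Polynomials and ridge regression need only a constant number of standard blocks. In these computations attention only moves information between tokens, and layer normalization does the arithmetic.

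Several questions remain. Our constructions are for a fixed sequence length, and we do not know whether ridge regression is possible with constant depth and polynomial size together. For piecewise algebraic targets, Theorem 3.5 constrains each piece but does not decide which pieces can be joined. The lower bounds do not cover $\varepsilon=0$ or the form of GELU defined by the error function. Finally, we have not studied rounding errors, or whether training finds the exact solutions.
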